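# Intersected Cache Sampling: Faster Than Monte Carlo in Cache Refreshes for Mixed CPU-GPU Training

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph neural network (GNN) is trained on a giant graph, copying node features to the GPU is often the largest cost. Global Neighbor Sampling lowers this cost by drawing many samples from one random cache. Averaging over independent caches, however, reduces variance only in proportion to the number of refreshes. We improve this rate polynomially, for any GNN architecture.

Suppose that, except with probability $1/T$, a sample lies in a random set that contains each node $u$ independently with probability $q_u$. Fix a rational $\gamma\in(0,1)$, and let the cache be large enough for any single sample and slightly larger than $\sum_u q_u^\gamma$. We construct an unbiased gradient estimator that matches the variance of $T$ independent samples using $O_\gamma(T)$ gradient evaluations and only $O_\gamma(T^\gamma)$ refreshes. For smooth nonconvex objectives with bounded gradient variance, an $\varepsilon$-stationary point then takes $O(\varepsilon^{-2-2\gamma})$ refreshes, or $\tilde O(\varepsilon^{-\max\{2,1+2\gamma\}})$ under mean-square smoothness.

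For algorithms that use the network as a black box, and graphs that are large relative to $\log(1/\varepsilon)$, these bounds are optimal up to logarithms in two settings: independent node sampling with probabilities bounded away from 0 and 1, and one-layer node-wise sampling with linear fan-out on complete graphs. For $\gamma\le1/2$, the estimation exponent is also optimal for constant fan-out on high-girth expanders of growing degree, at accuracies determined by the depth.

## 1 Introduction

The node features of a giant graph do not fit in GPU memory. They are kept on the CPU, and the features of each sampled neighborhood are copied over before its gradient is computed. Dong et al. [1] measured this copying at 60–80% of the time of a mini-batch. Their remedy, Global Neighbor Sampling (GNS), keeps a random set of nodes on the GPU, samples neighbors preferentially from that set, and redraws it periodically.

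GNS raises a basic question: *given a cache of a certain size, how much data must move to converge as well as ordinary neighbor sampling?* The convergence bound in [1] counts iterations, and the trade-off between cache size and refresh period is studied there by experiment.

One would expect each cache to be worth a fixed number of samples. All samples from one cache share its error, and averaging over $N$ independent caches divides the variance of that error by $N$. A larger cache would then improve the constant in the Monte Carlo rate and nothing else.

We show that the cache size determines the *exponent*. Our method, Intersected Cache Sampling (ICS), draws samples from intersections of caches and combines them with signed coefficients, so that the errors of individual caches cancel. If nodes are sampled at rate $q$ and a fraction $p>q$ of them is cached, the relevant exponent is $\gamma=\log p/\log q$.

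**Table 1.** Costs of ICS under the assumptions of Section 3.5, with all parameters other than $\varepsilon$ fixed. The middle column matches the optimal cost with independent samples [16].

| Task | Gradient evaluations | Cache refreshes |
|---|---|---|
| Gradient to error $\varepsilon$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2\gamma})$ |
| $\varepsilon$-stationary point, smooth objective | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-2-2\gamma})$ |
| $\varepsilon$-stationary point, mean-square smooth loss | $O(\varepsilon^{-3})$ | $\tilde O(\varepsilon^{-\max\{2,1+2\gamma\}})$ |

This paper makes three contributions.

1. We give an unbiased estimator whose variance decays like $N^{-1/\gamma}$ in the number $N$ of refreshes, for a cache of size about $\sum_u q_u^\gamma$ (Theorem 1). It applies to multi-layer node-wise sampling, with explicit $q_u$ and no change to the sampling distribution (Proposition 1).
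2. We derive the training bounds in Table 1 (Theorem 2). Under mean-square smoothness and for $\gamma<1/2$, the number of refreshes has the same order in $\varepsilon$ as the number of steps of exact gradient descent.
3. We prove lower bounds for adaptive randomized black-box algorithms (Theorem 3). They match the upper bounds for the samplers and parameter ranges of Section 4.

## 2 Background

This section reviews earlier methods, credits the tools we use, and defines the cost model.

### 2.1 Existing Training Algorithms

**Node-wise sampling** [2]. Let the graph be simple and undirected, with node set $V$, $n=|V|$ and degrees $d_v$. A target is drawn uniformly from the training set $V_S$. In each of $L$ layers, every node sampled before that layer is *expanded*, in a fixed order. An expansion of $v$ independently draws a uniform set of $\min\{k,d_v\}$ neighbors. A sample has at most $(k+1)^L$ nodes.

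**Caching and shared randomness.** GNS [1] samples its cache by degree or by short random walks. LazyGCN [3] recycles a large sampled batch. LABOR [4] gives each node one random number, shared by all nodes that might sample it, and also introduces independent (Poisson) layer sampling. Dependent minibatching [5] lets such numbers drift slowly over time. Recent systems design the cache and the sampler together [6, 7]. These methods give substantial measured savings. To our knowledge, none of them establishes a better exponent for data movement as a function of accuracy.

**Repartitioning.** The closest theoretical work is by Vogel et al. [8]. They estimate averages over tuples that must reside on one machine, and their excess variance is inversely proportional to the number of repartitions. Marius [9] instead covers all pairs of partitions exactly. The analogous cover for samples of $s$ nodes has size exponential in $s$.

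**Tools from elsewhere.** The inclusion–exclusion identity in Section 3.4 is the Boolean sum of blending interpolation [11]. We analyze it with Hoeffding's decomposition [10], as is done for product-form estimators [12]. What we add is the factorization of a sample into caches and a recursion that reaches every rational exponent.

The exponent itself was suggested by the inequality $\Pr_{q^\gamma}(E)\ge\Pr_q(E)^\gamma$ for increasing events [13, Theorem 2.38]. Section 3.3 combines the node keys of [4] with the idea behind soft local times [14], and its analysis uses the revealment argument of Schramm and Steif [15]. Theorem 2(b) uses recursive variance reduction [18] arranged in a binary tree [19, 20]. The lower bounds adapt the zero-chain method [16, 17] and the segmentation argument of Hong and Kung [21].

### 2.2 Mixed CPU-GPU Training

A *sampler* is a known distribution on finitely many outcomes $\xi$. Each outcome needs the features of a set $S(\xi)\subseteq V$, with $|S(\xi)|\le s$. The loss on $\xi$ is $f(\theta;\xi)$, and the objective is the one that sampled training optimizes:
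$$F(\theta)=\mathbb E f(\theta;\xi),\qquad \theta\in\mathbb R^D .$$

An algorithm maintains a cache of at most $M$ nodes, initially empty. Inserting a node costs one *load*, and eviction is free. The algorithm may *evaluate* $f$ and $\nabla f$ at any $\theta$ and any $\xi$ whose set $S(\xi)$ is in the cache. It learns about $f$ in no other way, which is what we mean by *black box*.

The same rules apply to estimating the mean of a vector-valued function $g(\xi)$. We write $\operatorname{Var}g=\mathbb E\|g-\mathbb Eg\|^2$.

## 3 Intersected Cache Sampling (ICS)

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathrm{Ber}(q)$ | Law of the random set containing each node $u$ independently with probability $q_u$ |
| $\gamma=B/A$ | The exponent, where $0<B<A$ are integers |
| $M$, $M_\gamma$ | The cache capacity, and $M_\gamma=\sum_u q_u^\gamma$ |
| $T$ | The number of independent samples whose variance we match ($T\ge1$) |
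| $\mu h$ | The integral of a function $h$ against a measure $\mu$ |

### 3.1 Overview of ICS

Consider $\gamma=1/2$, and suppose a sample is generated inside $W\sim\mathrm{Ber}(q)$. We can write $W=X\cap Y$ with independent $X,Y\sim\mathrm{Ber}(\sqrt q)$. Let $h(X,Y)$ be the expected gradient given $X\cap Y$. It can be evaluated as soon as *either* $X$ or $Y$ is cached.

Draw independent caches $C_1,\dots,C_N,C'_1,\dots,C'_N$ from $\mathrm{Ber}(\sqrt q)$, load them one at a time, and form
$$\frac1N\sum_i\mathbb E_Y h(C_i,Y)+\frac1N\sum_j\mathbb E_X h(X,C'_j)-\frac1{N^2}\sum_{i,j}h(C_i,C'_j).$$
Each of the three averages can have variance of order $1/N$. In the combination, every error term that depends on a single cache cancels. The remaining error is an average of $N^2$ uncorrelated terms, so $2N$ refreshes give variance at most $\operatorname{Var}(h)/N^2$.

### 3.2 Sample Caches

**Definition 1.** A vector $q\in[0,1]^V$ is a *$T$-envelope with leakage $\Lambda\le 1$* if $\xi$ can be generated from $W\sim\mathrm{Ber}(q)$ and private randomness so that:

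1. $\xi$ has exactly the law of the sampler;
2. $\Pr(S(\xi)\not\subseteq W)\le1/T$;
3. $\operatorname{Var}\mathbb E[g(\xi)\mid W]\le\Lambda\operatorname{Var}g$ for every $g$.

The third condition always holds with $\Lambda=1$.

For $\gamma=B/A$, we write $W=X_1\cap\dots\cap X_A$ with independent factors of law $\mathrm{Ber}(q^{1/A})$. A cache is the intersection of $B$ of these factors. It contains $W$ whatever the other factors are, and it holds node $u$ with probability $q_u^\gamma$.

### 3.3 Sample Neighbors with Caches

We now construct envelopes for node-wise sampling. Put
$$s=(k+1)^L,\qquad \tau=\ln(3sT),\qquad k'=k+\sqrt{2k\tau}+2\tau,\qquad r_v=\min\{1,k'/d_v\},$$
and choose $r_0$ with $\min\{1,\tau/|V_S|\}\le r_0\le1$. The *exposure* $e_u$ of a node is the sum of $r_v$ over those expansions of its neighbors $v$ that begin before $u$ has been sampled.

**Proposition 1.** Suppose $\Pr(e_u>\lambda_u\text{ for some }u)\le1/(3T)$.

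(a) The vector $q_u=\min\{1,r_0+\lambda_u\}$ is a $T$-envelope for node-wise sampling.

(b) The vector $q'_u=\min\{1,2q_u\}$ is a $T$-envelope with leakage $\min\{1,2\delta\}$, where
$$\delta=\frac1{r_0|V_S|}+\max_u\Pr(\text{some neighbor of }u\text{ is expanded}).$$

(c) On every graph one may take $\lambda_u=s\max_{v\sim u}r_v$. If the girth exceeds $2L$, which is automatic for $L=1$, one may take $\lambda_u=L\max_{v\sim u}r_v$.

The sampling procedure and the proof are in Appendix B.

### 3.4 Signed Coefficients

Fix an integer $N\ge1$. Let $\mu=\mu_1\otimes\dots\otimes\mu_a$ be a product of probability measures on finite sets, and let $0\le b\le a$. The procedure $\mathrm{Split}(\mu,b)$ returns a weighted list of product measures, each having $b$ coordinates *frozen* at fixed values.

If $b=0$, it returns $\mu$ with weight 1. Otherwise it draws independent points $x_{r,1},\dots,x_{r,N}$ from each $\mu_r$. Let $\hat\mu_r$ be their empirical measure. For $I\subseteq[a]$, let $\mu^I$ be the product measure that uses $\hat\mu_r$ for $r\in I$ and $\mu_r$ elsewhere. Expanding the product gives
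$$\sum_{I\ne\emptyset}(-1)^{|I|+1}\mu^I=\mu-\bigotimes_{r=1}^a(\mu_r-\hat\mu_r).\tag{1}$$

For each nonempty $I$ and each $i\in[N]$, the procedure freezes coordinate $r=\min I$ at $x_{r,i}$. It then calls $\mathrm{Split}(\cdot,b-1)$, with fresh randomness, on the other $a-1$ factors of $\mu^I$, and multiplies the returned weights by $(-1)^{|I|+1}/N$. The output is the concatenation of these lists.

> **Algorithm 1: ICS estimate of $\mathbb Eg$**
>
> 1. Set $\kappa=2^{AB}$, $N=1+\lfloor(2\kappa\Lambda T)^{1/A}\rfloor$ and $m=\lceil2\kappa T/N^B\rceil$.
> 2. Compute the list $(w_i,\nu_i)_i=\mathrm{Split}(\mathrm{Ber}(q^{1/A})^{\otimes A},B)$.
> 3. For each $i$:
>    - Let $C_i$ be the intersection of the $B$ frozen sets of $\nu_i$. If $|C_i|\le M$, refresh the cache with $C_i$.
>    - Independently $m$ times, draw $(X_1,\dots,X_A)\sim\nu_i$, generate $\xi$ from $W=\bigcap_rX_r$, and evaluate $g(\xi)$. If nodes are missing, swap them in for this evaluation and then restore the cache.
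>    - Let $\bar g_i$ be the average of the $m$ values.
> 4. Return $\hat g=\sum_iw_i\bar g_i$.

The caches, samples and weights do not depend on $g$, so they can be prepared in advance. The GPU keeps only a running sum.

### 3.5 Theoretical Analysis

**Assumption 1.** The sampler has a $T$-envelope $q$ with leakage $\Lambda$, the number $\gamma\in(0,1)$ is rational, and
$$M\ge\max\Big\{s,\;M_\gamma+\sqrt{2M_\gamma\ln T}+\ln T\Big\}.$$

If this holds for $T$, it also holds for all smaller values of $T$.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies, for every $g$,
$$\mathbb E\hat g=\mathbb Eg,\qquad \operatorname{Var}\hat g\le\frac{\operatorname{Var}g}{T}.$$
It uses $O_\gamma(T)$ evaluations and $O_\gamma((1+\Lambda T)^\gamma)$ refreshes. Its expected number of loads, including all misses, is $O_\gamma(M_\gamma(1+\Lambda T)^\gamma+s)$.

*Proof.* See Appendix A. ∎

**Assumption 2.** $F(0)-\inf F\le\Delta$, and $\operatorname{Var}\nabla f(\theta;\xi)\le\sigma^2$ for every $\theta$.

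We call the problem *smooth* if $\nabla F$ is $L_F$-Lipschitz. We call it *mean-square smooth* if $\mathbb E\|\nabla f(\theta;\xi)-\nabla f(\theta';\xi)\|^2\le L_F^2\|\theta-\theta'\|^2$. An algorithm *solves* the problem if its output satisfies $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon$. Put $R=\lceil L_F\Delta/\varepsilon^2\rceil$.

**Theorem 2.** Let $\sigma\ge2\varepsilon$. Suppose Assumption 1 holds with $T=32\sigma^2/\varepsilon^2$, and Assumption 2 holds.

(a) A smooth problem can be solved with $O_\gamma(R\sigma^2/\varepsilon^2)$ evaluations and $O_\gamma\big(MR(1+\Lambda\sigma^2/\varepsilon^2)^\gamma\big)$ expected loads.

(b) A mean-square smooth problem can be solved with $O_\gamma(\sigma^2/\varepsilon^2+R\sigma/\varepsilon)$ evaluations and
$$O_\gamma\Big(MR+M\Lambda^\gamma\big[(\sigma/\varepsilon)^{2\gamma}+R\,\Gamma\big]\Big)$$
expected loads. Here $\Gamma=1$ for $\gamma<\frac12$, $\Gamma=\log^2(\sigma/\varepsilon)$ for $\gamma=\frac12$, and $\Gamma=(\sigma/\varepsilon)^{2\gamma-1}$ for $\gamma>\frac12$.

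*Proof.* See Appendix C. ∎

The lower bounds come from sets of nodes that are sampled together often enough to affect the gradient, but that no single cache is likely to contain.

**Definition 2.** A random set $H\subseteq V$ is *$(\pi,\beta)$-hidden at size $M'$* if

- $\Pr_\xi(H\subseteq S(\xi))\ge\pi$ for every value of $H$, and
- $\Pr_H(H\subseteq C)\le\beta$ for every fixed $C$ with $|C|\le M'$.

**Theorem 3.** There are absolute constants $c,K>0$ with the following property. Suppose a $(\pi,\beta)$-hidden set exists at an integer size $M'>M$, with $\beta\le\frac12$. Put $Q=(M'-M)/\beta$. Then every adaptive randomized black-box algorithm with capacity $M$ has the following worst-case expected cost.

(a) If its mean squared error is below $\sigma^2\pi/4$ for every $g$ with $\operatorname{Var}g\le\sigma^2$, it needs at least $Q/16$ loads.

For (b) and (c), assume $\pi\ge K\varepsilon^2/\sigma^2$. Assume also that the algorithm works in every dimension $D$, with a bound on its number of evaluations that may be arbitrarily large but does not depend on $D$.

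(b) If $R\ge K$ and it solves all smooth problems satisfying Assumption 2, it needs at least $cQR$ loads.

(c) If $\sqrt\pi R\ge K$ and it solves all mean-square smooth problems satisfying Assumption 2, it needs at least $cQ\sqrt\pi R$ loads.

*Proof.* See Appendix D. ∎

### 3.6 Summary and Discussion

Like GNS, ICS uses a global random cache chosen without looking at features. It differs in how the cache is drawn and how its samples are weighted. The cache probability is a fractional power of the envelope, and samples from different caches enter with both signs.

The results have several limits.

- A small cache requires most $q_u$ to be small. Proposition 1 gives this only when degrees are well above $k'$.
- The constants in Theorem 1 are $2^{O(AB)}$, and the CPU time spent on sampling is not counted. We claim no wall-clock speedup.
- ICS optimizes the same objective as the underlying sampler. It inherits that sampler's bias relative to full-neighborhood training.
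- The lower bounds use instances with bounded variance, whose gradients may be large on rare samples. They do not apply to methods that open up the network, such as partial aggregation or stored embeddings.

## 4 Case Studies

We report no experiments. Instead we evaluate the bounds for specific samplers. The proofs are in Appendix E.

### 4.1 Independent Sampling and Complete Graphs

Fix $0<q_-\le q_+<1$ and a rational $\gamma\in(0,1)$. Take any $q\in[q_-,q_+]^V$ and let $M=\lceil M_\gamma+n^{2/3}\rceil$. We consider two samplers.

- **Independent node sampling.** Draw $W\sim\mathrm{Ber}(q)$. The sample is $W$, or the empty set in the rare event that $|W|>M$.
- **Node-wise sampling on the complete graph.** Here all $q_u$ equal one number $q$, and $V_S=V$, $L=1$, $k=\lfloor qn\rfloor$.

**Corollary 1.** There is $K'=K'(\gamma,q_-,q_+)$ such that the following holds when $n\ge K'$, $K'\le\sigma/\varepsilon\le\exp(n^{1/4})$ and $R\ge K'\sigma/\varepsilon$. For both samplers, the optimal worst-case expected number of loads of a black-box algorithm is as follows, up to such constants and powers of $\log(\sigma/\varepsilon)$.

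| Task | Loads |
|---|---|
| Estimation with mean squared error $\varepsilon^2$, given $\operatorname{Var}g\le\sigma^2$ | $M(\sigma/\varepsilon)^{2\gamma}$ |
| Smooth problems | $MR\,(\sigma/\varepsilon)^{2\gamma}$ |
| Mean-square smooth problems | $MR\,\max\{1,(\sigma/\varepsilon)^{2\gamma-1}\}$ |

For every such vector of sampling probabilities, the equation $\sum_uq_u^\gamma\approx M$ therefore determines the exponent. No other cache distribution or adaptive replacement policy improves it.

### 4.2 Sparse Graphs

Loading $T$ samples separately moves up to $sT$ features. This amounts to $P=sT/n$ passes over the feature table.

**Corollary 2.** Consider node-wise sampling on a $d$-regular graph of girth greater than $2L$, with $V_S=V$ and $k'\le d$. Let $M$ be the least capacity allowed by Assumption 1 for the envelope $q_u=\min\{1,2(L+1)k'/d\}$.

(a) ICS attains variance at most $\operatorname{Var}(g)/T$ with an expected number of loads of
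$$O_\gamma\Big(M+n\big(4(L+1)(k'/k)\,P\big)^\gamma\Big).$$

(b) Fix $k$, $L$, a rational $\gamma\le\frac12$ and an integer $1\le j\le L$. Let $d\to\infty$ along graphs with second largest adjacency eigenvalue $O(\sqrt d)$ and $\log n=d^{o(1)}$. Take $T=8n(d/k)^j$. Then $M=nd^{-\gamma+o(1)}$, and the optimal black-box cost of mean squared error $\operatorname{Var}(g)/T$ is $nP^{\gamma+o(1)}$ loads.

The Ramanujan graphs of [22] provide sequences as in (b). On them, a vanishing fraction of cached nodes reduces $P$ passes to $P^{\gamma+o(1)}$.

## 5 Conclusions

A global cache can improve the exponent of data movement. With capacity about $\sum_uq_u^\gamma$, signed combinations of intersected caches deliver the accuracy of $T$ samples from $O_\gamma(T^\gamma)$ refreshes. For the samplers and ranges in Section 4, no black-box method has a better exponent. It remains open whether the constant can be made uniform in $\gamma$, and what the optimal cost of node-wise sampling is on an arbitrary given graph.

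## A Proof of Theorem 1

**Lemma 1.** The list $(w_i,\nu_i)_i=\mathrm{Split}(\mu,b)$ has deterministic length at most $2^{ab}N^b$. Its weights are deterministic, equal $\pm N^{-b}$, and sum to 1. Each entry satisfies $\mathbb E\nu_i=\mu$. For every vector-valued $h$,
$$\mathbb E\Big\|\sum_iw_i\nu_ih-\mu h\Big\|^2\le2^{ab}N^{-a}\,\mu\|h\|^2 .$$

*Proof.* We use induction on $b$, for all product measures at once. The case $b=0$ is immediate.

For $b\ge1$ there are $(2^a-1)N$ recursive calls, and $\sum_{I\ne\emptyset}(-1)^{|I|+1}=1$. This gives the claims about length and weights.

Condition on the points $x=(x_{r,i})$. By induction, an entry produced by the call $(I,i)$ has conditional mean $\mu^{I,i}$, the measure $\mu^I$ with coordinate $\min I$ frozen. The factors of $\mu^{I,i}$ are independent random measures with means $\mu_1,\dots,\mu_a$. Hence $\mathbb E\mu^{I,i}=\mu$.

By (1), the conditional mean of the error is
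$$-\bigotimes_r(\mu_r-\hat\mu_r)\,h=\pm N^{-a}\sum_{i_1,\dots,i_a}h^\circ(x_{1,i_1},\dots,x_{a,i_a}).$$
Here $h^\circ=\prod_r(\mathrm{Id}-\mathbb E_r)h$, and $\mathbb E_r$ integrates out coordinate $r$. The function $h^\circ$ has mean zero in each coordinate separately. Two distinct summands differ in some index $i_r$, so integrating over $x_{r,i_r}$ shows that they are orthogonal. Since $h^\circ$ is an orthogonal projection of $h$, the conditional mean has second moment at most $N^{-a}\mu\|h\|^2$.

Given $x$, the recursive calls are independent and unbiased. By induction, the conditional variance is at most
$$\sum_{I,i}N^{-2}\cdot2^{(a-1)(b-1)}N^{-(a-1)}\,\mu^{I,i}\|h\|^2 .$$
This has expectation $(2^a-1)2^{(a-1)(b-1)}N^{-a}\mu\|h\|^2$. The lemma follows because $1+(2^a-1)2^{(a-1)(b-1)}\le2^{ab}$. ∎

**Bias and variance.** Let $\mu=\mathrm{Ber}(q^{1/A})^{\otimes A}$. Since $\mathbb E\nu_i=\mu$, every pair $(W,\xi)$ generated by Algorithm 1 has the joint law of Definition 1. The weights sum to 1, so $\hat g$ is unbiased, and we may assume $\mathbb Eg=0$.

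Let $h(X_1,\dots,X_A)=\mathbb E[g(\xi)\mid W=\bigcap_rX_r]$. Then $\mu\|h\|^2\le\Lambda\operatorname{Var}g$. Given the list, $\hat g$ has mean $\sum_iw_i\nu_ih$, and its samples are independent. Lemma 1 and the choice of $N$ and $m$ give
$$\operatorname{Var}\hat g\le\kappa N^{-A}\Lambda\operatorname{Var}g+\kappa N^B\cdot N^{-2B}\,\frac{\operatorname{Var}g}{m}\le\frac{\operatorname{Var}g}{T}.$$

**Cost.** There are at most $\kappa N^B=O_\gamma((1+\Lambda T)^\gamma)$ refreshes. There are at most $\kappa N^Bm\le2\kappa^2T+\kappa N^B=O_\gamma(T)$ evaluations.

The frozen positions of each entry are deterministic, so $\mathbb E\nu_i=\mu$ implies $C_i\sim\mathrm{Ber}(q^\gamma)$. Thus $\mathbb E|C_i|=M_\gamma$, and Bernstein's inequality gives $\Pr(|C_i|>M)\le1/T$.

Since $W\subseteq C_i$, an evaluation misses only if $|C_i|>M$ or $S(\xi)\not\subseteq W$. This has probability at most $2/T$ and costs at most $2s$ loads. All misses together cost $O_\gamma(s)$ loads in expectation. ∎

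## B Proof of Proposition 1

**Part (a).** Given $W\sim\mathrm{Ber}(q)$, give node $u$ a key $U_u$. It is uniform on $[0,q_u]$ if $u\in W$, and uniform on $(q_u,1]$ otherwise. Unconditionally, the keys are independent and uniform on $[0,1]$.

Each node has a threshold $t_u$, initially 0. An *offer at rate $r$* to $u$ is resolved as follows.

- If $u$ has never accepted an offer, replace $t_u$ by $t_u+r(1-t_u)$. The node accepts if $U_u\le t_u$.
- If $u$ has accepted before, it accepts according to a fresh coin of probability $r$.

Until $u$ accepts, the past reveals only that $U_u>t_u$. Every offer is therefore accepted with probability equal to its rate, independently of the past. At the first acceptance, $U_u$ is at most the sum of the rates offered to $u$ so far.

To draw the target, make offers at rate $r_0$ to the training nodes in uniformly random order, and take the first that accepts. If none accepts, take a uniform training node.

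To expand $v$, make an offer at rate $r_v$ to each neighbor, and choose $\min\{k,d_v\}$ of the acceptors uniformly. If there are too few, take them all and fill up uniformly from the other neighbors.

By symmetry, each choice is uniform given the past. The procedure is thus exactly node-wise sampling. We bound three bad events.

- No training node accepts. This has probability $(1-r_0)^{|V_S|}\le1/(3T)$.
- Some expansion has too few acceptors. This is impossible when $r_v=1$. Otherwise the number of acceptors is binomial with mean $k'$, and it falls below $k$ with probability at most $e^{-(k'-k)^2/(2k')}\le e^{-\tau}$. There are at most $s$ expansions, so the total probability is at most $1/(3T)$.
- Some exposure $e_u$ exceeds $\lambda_u$. By hypothesis this has probability at most $1/(3T)$.

Outside these events, each sampled node $u$ has accepted an offer by the time it is first sampled. The rates offered to it until then sum to at most $r_0+e_u$. Hence $U_u\le q_u$, which means $u\in W$.

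**Part (b).** Draw $W'\sim\mathrm{Ber}(q')$, and obtain $W$ by keeping each $u\in W'$ with probability $q_u/q'_u$. Then run the procedure above. Only the leakage needs proof.

The procedure reads the bit $\mathbf 1[u\in W]$ only if $u$ receives an offer. Drawing the target takes at most $1/r_0$ offers in expectation, spread symmetrically over $V_S$. So each bit is read with probability at most $\delta$. Let $\mathcal F$ be generated by the procedure's private randomness and the bits that it reads.

Let $\chi_u$ be the indicator of $u\in W$, normalized to mean 0 and variance 1. Let $\psi=\sum_{|I|=j}c_I\prod_{u\in I}\chi_u$. Given $\mathcal F$, the unread bits keep their product law. Terms that contain a read bit drop to degree below $j$, and the other terms are unchanged. So $\operatorname{Var}(\psi\mid\mathcal F)$ is at least the sum of $c_I^2$ over the sets $I$ with no read bit. As in [15], this yields
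$$\|\mathbb E[\psi\mid\mathcal F]\|_2^2=\|\psi\|_2^2-\mathbb E\operatorname{Var}(\psi\mid\mathcal F)\le j\delta\|\psi\|_2^2 .\tag{2}$$

Now let $\varphi$ be a mean-zero function of $W'$, with homogeneous parts $\varphi_j$. It involves only nodes with $q'_u=2q_u<1$. For such a node, the squared correlation between membership in $W'$ and membership in $W$ is $(1-2q_u)/(2-2q_u)\le\frac12$. Hence $\mathbb E[\varphi_j\mid W]$ is homogeneous of degree $j$, with norm at most $2^{-j/2}\|\varphi_j\|_2$. By (2) and Cauchy–Schwarz,
$$\|\mathbb E[\varphi\mid\mathcal F]\|_2\le\sum_{j\ge1}\sqrt{j\delta2^{-j}}\,\|\varphi_j\|_2\le\sqrt{2\delta}\,\|\varphi\|_2 .$$

For scalar $g$ with mean zero, take $\varphi=\mathbb E[g\mid W']$. Since $\xi$ is $\mathcal F$-measurable,
$$\|\varphi\|_2^2=\mathbb E[\varphi g]\le\sqrt{2\delta}\,\|\varphi\|_2\|g\|_2 .$$
This is the leakage bound. For vector-valued $g$, sum over coordinates.

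**Part (c).** The first claim holds because there are at most $s$ expansions.

For the second, suppose an unsampled node $u$ has two distinct expanded neighbors. Each is joined to the target by a path of sampled nodes of length at most $L-1$. Then $u$ lies on a cycle of length at most $2L$, which the girth excludes. So only one neighbor contributes to $e_u$, and it is expanded at most $L$ times. ∎

## C Proof of Theorem 2

Every call to ICS uses fresh randomness. Both methods start at $\theta_0=0$ and return a uniformly random one of the iterates at which a step was taken.

**Part (a).** Take $4R$ steps $\theta_{t+1}=\theta_t-v_t/L_F$, where $v_t$ is the ICS estimate of $\nabla F(\theta_t)$ with $T=2\sigma^2/\varepsilon^2$. Write $e_t=v_t-\nabla F(\theta_t)$. Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2-\|e_t\|^2}{2L_F}.$$
Summing over $t$ gives $\mathbb E\|\nabla F(\hat\theta)\|^2\le2L_F\Delta/(4R)+\varepsilon^2/2\le\varepsilon^2$. The costs follow from Theorem 1.

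**Part (b).** Let $\alpha=\varepsilon/(2L_F)$ and $h=\lceil\log_2(\sigma/\varepsilon)\rceil$. Put $y_i=\min\{i+1,h-i\}$ for $0\le i<h$. Take $8R$ steps $\theta_{t+1}=\theta_t-\alpha v_t/\|v_t\|$, staying in place if $v_t=0$. The vector $v_t$ is defined as follows.

- If $2^h$ divides $t$, it is the ICS estimate of $\nabla F(\theta_t)$ with $T=32\sigma^2/\varepsilon^2$.
- Otherwise let $2^i$ be the largest power of two dividing $t$, and let $t'=t-2^i$. Then $v_t$ is $v_{t'}$ plus the ICS estimate for $g=\nabla f(\theta_t;\cdot)-\nabla f(\theta_{t'};\cdot)$, with $T_i=32\cdot4^iy_i^2$.

We have $T_i\le8\cdot4^h\le32\sigma^2/\varepsilon^2$, so Assumption 1 covers every call. In the second case $\|\theta_t-\theta_{t'}\|\le2^i\alpha$, and so $\operatorname{Var}g\le4^i\varepsilon^2/4$.

Unrolling the recursion writes $e_t$ as the error of one full estimate plus at most one error from each level $i$. These errors are martingale differences, and $\sum_iy_i^{-2}<4$. Therefore
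$$\mathbb E\|e_t\|^2\le\frac{\varepsilon^2}{32}+\sum_i\frac{\varepsilon^2}{128y_i^2}\le\frac{\varepsilon^2}{16}.$$

Mean-square smoothness implies smoothness, which gives
$$F(\theta_{t+1})\le F(\theta_t)-\alpha\|\nabla F(\theta_t)\|+2\alpha\|e_t\|+L_F\alpha^2/2 .$$
Summing over $t$ gives $\mathbb E\|\nabla F(\hat\theta)\|\le\varepsilon/4+\varepsilon/2+\varepsilon/4$.

Level $i$ is used at most $8R/2^i$ times, and there are at most $1+8R/2^h$ full estimates. The number of evaluations is thus $O_\gamma(4^h+R2^h+R\sum_i2^iy_i^2)=O_\gamma(4^h+R2^h)$.

A call with parameter $T$ costs $O_\gamma(M+M\Lambda^\gamma T^\gamma)$ expected loads. The total is
$$O_\gamma\Big(MR+M\Lambda^\gamma\Big[4^{\gamma h}+R\,2^{(2\gamma-1)h}+R\sum_{i<h}2^{(2\gamma-1)i}y_i^{2\gamma}\Big]\Big).$$
The last sum is $O_\gamma(1)$ for $\gamma<\frac12$, at most $h^2$ for $\gamma=\frac12$, and $O_\gamma(2^{(2\gamma-1)h})$ for $\gamma>\frac12$. ∎

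## D Proof of Theorem 3

An evaluation *hits* $H$ if $H\subseteq S(\xi)$.

**Lemma 2.** Suppose the current state of an algorithm is independent of $H$. Suppose also that, until the first hit, evaluations are answered by a rule independent of $H$. Then the probability of a hit within the next $Q/4$ loads is at most $\frac12$.

*Proof.* Consider the run in which that rule answers every evaluation. It is independent of $H$, and it agrees with the true run until the first hit.

Let $r=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$. Divide the next $r(M'-M)\ge Q/4$ loads of this run into $r$ equal groups. The nodes that are resident at some time during one group form a set of size at most $M'$. A hit requires $H$ to lie in one of these $r$ sets, which has probability at most $r\beta\le\frac12$. ∎

### D.1 Estimation

Let $Z=\mathbf 1[H\subseteq S(\xi)]/\Pr_\xi(H\subseteq S(\xi))$. For each value of $H$, we have $\mathbb EZ=1$ and $\mathbb EZ^2\le1/\pi$. Take $g=\pm\sigma\sqrt\pi\,Z$ with a uniform sign. Its variance is at most $\sigma^2$, and its mean is $\pm\sigma\sqrt\pi$.

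Suppose the expected number of loads is at most $Q/16$. By Markov's inequality and Lemma 2, with probability at least $\frac14$ there is no hit. On that event the run is independent of the sign. The mean squared error, averaged over instances, is then at least $\sigma^2\pi/4$. This proves (a).

### D.2 A Chain of Hidden Sets

Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$. The function $\psi$ is nondecreasing, equals 0 on $(-\infty,\frac14]$ and equals 1 on $[\frac12,\infty)$. The function $\chi$ equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $\phi(t)=2+2\tanh t$. Then $0\le\phi\le4$, $\phi'>0$, and $\phi'\ge1$ on $[-\frac12,\frac12]$.

Let $u_1,\dots,u_J\in\mathbb R^D$ be orthonormal. Put $z_i=\langle u_i,x\rangle$ and $z_0=1$. Let $H_1,\dots,H_J$ be independent copies of $H$, and define $Z_i$ from $H_i$ as above. With $\varrho=C_0\sqrt J$, define
$$\Phi_i=\psi(z_{i-1})\phi(z_i),\qquad \eta_i=\chi\Big(128\sum_{l\ge i}\big(z_l-\tfrac18\big)_+^2\Big),$$
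$$f(x;\xi)=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}\varrho\Big)\sum_{i=1}^J\big(1+(Z_i-1)\eta_i\big)\Phi_i .$$
Then $F(x)=\|x\|^2/2-\chi(\|x\|/\varrho)\,\Phi$, where $\Phi=\sum_i\Phi_i$.

**Lemma 3.** For suitable absolute constants $C_0,C_1$:

1. $F(0)-\inf F\le4J$, and $\nabla F$ is $C_1$-Lipschitz.
2. $\|\nabla F(x)\|\ge\frac12$ whenever $\|x\|\ge\varrho$ or $z_J<\frac12$.
3. $\operatorname{Var}\nabla f(x;\xi)\le C_1/\pi$, and $f$ is mean-square smooth with constant $C_1/\sqrt\pi$.

*Proof.* We have $0\le\Phi\le4J$ and $\|\nabla\Phi\|=O(\sqrt J)$. In the variables $z$, the Hessian of $\Phi$ is tridiagonal with bounded entries. The radial cutoff has gradient $O(1/\varrho)$ and Hessian $O(1/\varrho^2)$. These bounds give claim 1.

They also give $\|\nabla F(x)-x\|=O(\sqrt J)$, uniformly for $C_0\ge1$. For large $C_0$, this proves claim 2 when $\|x\|\ge\varrho$. When $\|x\|<\varrho$, let $i$ be the first index with $z_i<\frac12$. Then $\psi(z_{i-1})=1$. Since $\psi'\ge0$ and $\phi\ge0$,
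$$\langle u_i,\nabla F(x)\rangle\le z_i-\phi'(z_i)\le-\tfrac12 .$$

For claim 3, put $G_i=\chi(\|x\|/\varrho)\eta_i\Phi_i$, so that $f-F=-\sum_i(Z_i-1)G_i$. The sum $\Sigma$ inside $\eta_i$ has a 2-Lipschitz gradient of norm $2\sqrt\Sigma$, and $\eta_i$ vanishes when $\Sigma\ge1/64$. Hence each $\nabla G_i$ is bounded and Lipschitz, with absolute constants.

The function $G_i$ vanishes outside the set $\{z_{i-1}>\frac14,\ z_l<\frac14\text{ for all }l\ge i\}$. So does its gradient, because $G_i\ge0$. These sets are disjoint for different $i$. Thus at most one index contributes to $\nabla(f-F)$ at a point, and at most two contribute at a pair of points. Claim 3 follows from $\mathbb E(Z_i-1)^2\le1/\pi$. ∎

### D.3 Optimization

Choose the orthonormal vectors uniformly at random.

**An ideal oracle.** Suppose $z_l<\frac18$ for all $l>t$. Near such a point, $\Phi_i=0$ for $i\ge t+2$, and $\eta_{t+1}=1$. For $i\le t$, the function $\eta_i$ equals $\eta_i^{(t)}$, its version with the sum restricted to $l\le t$. So near this point $f$ equals
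$$f_t=\frac{\|x\|^2}2-\chi\Big(\frac{\|x\|}\varrho\Big)\Big[\sum_{i\le t}\big(1+(Z_i-1)\eta_i^{(t)}\big)\Phi_i+Z_{t+1}\Phi_{t+1}\Big],$$
where the last term is absent for $t=J$. The values and gradients of $f$ and $f_t$ also agree when $\|x\|\ge2\varrho$.

The ideal oracle keeps a counter $t$, initially 0. It answers with $f_t$, and then increments $t$ if the evaluation hit $H_{t+1}$. As long as the counter is below $i$, the run does not depend on $u_l$ for any $l\ge i$.

Call a query *bad* if $\|x\|<2\varrho$ and $\langle u_i,x\rangle\ge\frac18$ for some $i$ above the counter. We treat the output as a last query. Given the algorithm's randomness, the hidden sets and $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension at least $D-J$. By the spherical cap bound, each query is bad with probability at most $J\exp(-(D-J)/(512\varrho^2))$.

The number of queries is bounded independently of $D$. For large $D$, therefore, with probability at least 0.9 no query is bad. The true and ideal runs then coincide.

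**Counting loads.** Call index $i$ *fast* if the counter reaches $i-1$ and then reaches $i$ within $Q/4$ further loads. Condition on the algorithm's randomness, the vectors and $H_1,\dots,H_{i-1}$. These determine which earlier indices are fast. By Lemma 2, index $i$ is fast with conditional probability at most $\frac12$.

For $J\ge16$, Hoeffding's inequality shows that at least $J/4$ indices are not fast, except with probability $e^{-J/8}<0.14$.

Suppose the algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|\le\frac18$. Then $\|\nabla F(\hat x)\|<\frac12$ with probability at least $\frac34$. If no query is bad, Lemma 3 shows that this requires the counter to reach $J$. So with probability at least $0.75-0.1-0.14>\frac12$, the true run makes at least $JQ/16$ loads. Some instance therefore has expected cost at least $JQ/32$.

**Scaling.** Let $\ell=C_1$ for part (b), and $\ell=C_1/\sqrt\pi$ for part (c). Use the loss $8\varepsilon\alpha f(\theta/\alpha;\xi)$, with
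$$\alpha=\frac{8\varepsilon\ell}{L_F},\qquad J=\Big\lfloor\frac{L_F\Delta}{256\,\ell\,\varepsilon^2}\Big\rfloor .$$
This problem is smooth, or mean-square smooth, with constant $L_F$. Its initial gap is at most $32\varepsilon\alpha J\le\Delta$. For large $K$, its gradient variance is at most $64C_1\varepsilon^2/\pi\le\sigma^2$, and $J\ge16$.

Solving this problem gives $\mathbb E\|\nabla F(\hat x)\|\le\frac18$ for the unscaled one. The bound $JQ/32$ now proves (b) and (c). ∎

## E Proofs of the Corollaries

### E.1 Corollary 1

**Upper bounds.** Here $\ln T=O(n^{1/4})$. For independent sampling, $q$ is an envelope and we may take $s=M$. For the complete graph, Proposition 1(a) and (c) with $r_0=\tau/n$ give an envelope with entries $q+O(n^{-3/8})$, and $s=k+1\le M$.

In both cases, the second term in Assumption 1 is $M_\gamma+O(n^{5/8})\le M$. Apply Theorems 1 and 2 with $\Lambda=1$. The additive term $(\sigma/\varepsilon)^{2\gamma}$ in Theorem 2(b) is absorbed because $R\ge\sigma/\varepsilon$.

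**Hidden sets.** Let $\zeta\in(0,1)$ satisfy $\ln(1/\zeta)=O(n^{1/4})$. Put
$$j=\Big\lceil\frac{\ln(1/\zeta)}{\ln(1/q_+)}\Big\rceil,\qquad M'=\lfloor(1+1/j)M_\gamma\rfloor .$$
Since $M_\gamma=\Theta(n)$, we have $M'-M\ge M/(2j)$ for large $n$. We show that both samplers have a $(\zeta q_-/2,\;e\zeta^\gamma)$-hidden set at size $M'$.

For independent sampling, draw nodes $v_1,v_2,\dots$ independently, choosing $u$ with probability $q_u^\gamma/M_\gamma$. Stop at the first $t$ with $\prod_{i\le t}q_{v_i}\le\zeta$, and let $H=\{v_1,\dots,v_t\}$. Then $t\le j$ and $\prod_{u\in H}q_u\ge\zeta q_-$.

Since $\mathbb E|W|\le q_+^{1-\gamma}M_\gamma$, Chebyshev's inequality gives $|W\setminus H|\le M-j$ with probability at least $\frac12$. This event is independent of $H\subseteq W$. Hence $\Pr_\xi(H\subseteq S(\xi))\ge\zeta q_-/2$.

Now fix a nonempty $C$ with $|C|\le M'$. Each stopped sequence of length $t$ has probability at most
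$$\zeta^\gamma M_\gamma^{-t}\le\zeta^\gamma(1+1/j)^t|C|^{-t}\le e\zeta^\gamma|C|^{-t}.$$
The stopped sequences with all entries in $C$ form a prefix-free code over the alphabet $C$. Kraft's inequality gives $\Pr(H\subseteq C)\le e\zeta^\gamma$.

On the complete graph, $S(\xi)$ is a uniform set of $k+1$ nodes. Let $H$ be a uniform set of $t=\lceil\ln(1/\zeta)/\ln(1/q)\rceil\le j$ nodes. Since $t^2=o(n)$,
$$\Pr_\xi(H\subseteq S(\xi))\ge(q-t/n)^t\ge\zeta q/2,\qquad \Pr_H(H\subseteq C)\le(M'/n)^t\le e\zeta^\gamma .$$

**Lower bounds.** Take $\zeta$ to be a sufficiently large constant times $\varepsilon^2/\sigma^2$. Then $\pi=\Theta(\varepsilon^2/\sigma^2)$ and $Q=\Omega\big(M(\sigma/\varepsilon)^{2\gamma}/\log(\sigma/\varepsilon)\big)$. Theorem 3 gives the first two rows, and the term $MR(\sigma/\varepsilon)^{2\gamma-1}$ in the third.

Taking the constant $\zeta=(2e)^{-1/\gamma}$ in Theorem 3(c) gives the remaining term $MR$. ∎

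### E.2 Corollary 2

**Part (a).** Apply Proposition 1(b) and (c) with $r_0=k'/d$ and $\lambda_u=Lk'/d$. This gives the stated envelope.

By regularity and induction, a node has been sampled after $l$ layers with probability at most $(k+1)^l/n$. Hence
$$\delta\le\frac d{k'n}+\frac dn\sum_{l<L}(k+1)^l\le\frac{sd}{kn}.$$
It follows that $q_u\Lambda T\le4(L+1)(k'/k)P$. Theorem 1 gives the claim.

**Part (b).** Here $k'=d^{o(1)}$, $M=nd^{-\gamma+o(1)}$ and $P=\Theta(d^j)$. Part (a) gives the upper bound.

For the lower bound, let $H$ be the set of nodes visited by a $j$-step random walk from a uniform start. The sampler picks that start as its target with probability $1/n$. It then follows each step of the walk, in successive layers, with probability $k/d$. So we may take $\pi=(k/d)^j/n=8/T$.

Let $M'=2M$ and $p=M'/n$. For a set $C$ with $|C|\le M'$, let $P_C$ be the transition matrix of the walk restricted to $C$. It is symmetric and nonnegative, so its norm equals its largest eigenvalue.

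A unit vector supported on $C$ has squared projection at most $p$ onto the constant vectors. Therefore $\|P_C\|\le p+O(d^{-1/2})$, which is $d^{-\gamma+o(1)}$ because $\gamma\le\frac12$. Thus
$$\Pr(H\subseteq C)=\frac1n\mathbf 1^\top P_C^{\,j}\mathbf 1\le p\,d^{-\gamma j+o(1)} .$$

This gives $Q\ge nd^{\gamma j-o(1)}=nP^{\gamma-o(1)}$. Since $1/T<\pi/4$, Theorem 3(a) applies and proves the lower bound. ∎
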